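# The Phase Transition of the ℓ_q-method for Underdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the reweighted ℓ₁ scheme used for ℓ_q-minimization finds the sparsest solution of a Gaussian linear system, and at which iteration. The number of equations and the sparsity are both proportional to the dimension. Our criterion extends the Donoho–Tanner curve to any fixed number of reweightings, all performed with the same matrix. One reweighting already improves on this curve, whatever the distribution of the nonzero entries. Finally, for Gaussian entries and a ratio $\delta$ of equations to unknowns tending to one, we show that the required proportion of zeros falls from $(1-\delta)^{1/2}$ to $(1-\delta)^{\min\{1-q/2,\,3/4\}+o(1)}$. The exponent thus stops improving at $q=1/2$.

## 1 Introduction

Let $A$ be an $m\times N$ matrix with $m<N$, and let $\mathbf y=A\mathbf x$ be the measurements of a vector $\mathbf x$ with many zero entries. A standard way to look for $\mathbf x$ is to solve, for some $0<q\le1$,

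$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \sum_{i=1}^N|z_i|^q\qquad\text{subject to}\quad A\mathbf z=\mathbf y.\tag{P$_q$}$$

This problem is not convex when $q<1$. In practice, one starts from a solution $\mathbf z_0$ of (P₁) and takes for $\mathbf z_n$ a solution of the linear program

$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \sum_{i=1}^N\phi_n(z_{n-1,i})\,|z_i|\qquad\text{subject to}\quad A\mathbf z=\mathbf y.\tag{1}$$

The choice $\phi_n(t)=(|t|+\epsilon_{n-1})^{q-1}$ is the ℓ_q-method of Foucart and Lai [11]. Its case $q=0$ is the method of Candès, Wakin, and Boyd [5]. The experiments of both papers, run with Gaussian matrices, show recovery well beyond the range of (P₁). The guarantees of [11], however, concern global minimizers, or iterates already close to $\mathbf x$. They leave open the question raised by the experiments: when does the scheme itself succeed?

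For (P₁), the answer is the curve of Donoho and Tanner [10], see also [1]. The obstacle for (1) is that the weights depend on $A$. Khajehnejad, Xu, Avestimehr, and Hassibi [16] proved that a different two-step scheme improves on (P₁), under a condition on the density of the entries near zero, but did not locate its threshold. The analyses of nonconvex penalties in [22] and [18] concern message passing and replica predictions. The analysis of reweighted least squares in [15] uses fresh data at each step. The closest general result is that of Celentano, Cheng, Pananjady, and Verchand [7], who treat successive saddle point problems sharing one Gaussian matrix. Their strong convexity assumptions exclude linear programs.

The paper is organized as follows. In Section 2, we state the recovery criterion, Theorem 2.1, and the resulting comparison with (P₁). We also state Theorem 2.2, which gives the dependence on $q$ as $m/N\to1$. In Section 3, we deduce Theorem 2.1 from the more general Theorem 3.1, which identifies the joint limit law of the iterates. Sections 4 and 5 prove the two halves of Theorem 2.2.

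Several ideas are borrowed. Message passing was used as a proof device for convex programs in [3], and it was started at a fixed point of its state evolution in [4] and [9]. A Gaussian comparison inequality was applied conditionally on a message passing trajectory in [6]. The barrier of Proposition 5.1 is the threshold of Bayesian message passing [17], whose optimality among first-order methods is the subject of [8].

## 2 Exact recovery via reweighting

Throughout, $A$ has independent $\mathcal N(0,1/m)$ entries, and $N\to\infty$ with $m/N\to\delta\in(0,1)$. The entries of $\mathbf x$ are independent of $A$ and are independent copies of a variable $X$ with finite moments of all orders. We set $\rho:=\mathbb P(X\ne0)$ and assume $0<\rho<1$. The functions $\phi_n$ are *admissible*, meaning that they are positive, Lipschitz, and tend to zero at $\pm\infty$. This covers all $0\le q<1$ and all positive sequences $(\epsilon_n)$. Ties in (1) may be broken arbitrarily.

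We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. On $\mathbb R^N$ they refer to the uniform probability, so that $\|\mathbf v\|^2=N^{-1}\sum v_i^2$, while $|\cdot|$ is the usual Euclidean norm. "With high probability" means with probability tending to one as $N\to\infty$.

The criterion involves a recursion in which the matrix no longer appears. Let $G_0,G_1,\ldots$ be standard Gaussian variables, independent of each other and of $X$. Suppose that linearly independent variables $V_0,\ldots,V_{n-1}$ have been constructed, and let $E_0,\ldots,E_{n-1}$ be their Gram–Schmidt orthonormalization. Set

$$Z_k:=X+V_k,\qquad P_k:=G_k-\sqrt\delta\,E_k,\qquad \mathcal V_n:=\operatorname{span}_{k<n}V_k,\qquad\mathcal P_n:=\operatorname{span}_{k<n}P_k.$$

Set also $W_0:=1$ and $W_n:=\phi_n(Z_{n-1})$. With $V^\perp$ denoting the component of $V$ orthogonal to $\mathcal V_n$, the role of the null-space of $A$ is played by the closed convex cone

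$$K_n:=\big\{V\in L^2:\ V\perp\mathcal P_n,\quad\langle V,G_n\rangle\ge\sqrt\delta\,\|V^\perp\|\big\}.$$

We define $V_n$ as the solution of

$$\text{minimize}\ \ \mathbb E\big[W_n|X+V|\big]\qquad\text{subject to}\quad V\in K_n.\tag{L$_n$}$$

Finally, with $\partial|t|=\{\operatorname{sgn}t\}$ for $t\neq0$ and $\partial|0|=[-1,1]$, let

$$D_n:=\inf\big\{\|G_n-Q+P\|^2:\ \theta\ge0,\ \ Q\in\theta W_n\,\partial|X|\text{ a.s.},\ \ Q\perp\mathcal V_n,\ \ P\in\mathcal P_n\big\}.\tag{2}$$

Lemma 3.1 shows that $V_n$ exists and is unique. It vanishes if $D_n\le\delta$. Otherwise it lies outside $\mathcal V_n$ and is given by a soft thresholding formula with $2n+2$ scalar parameters. The recursion therefore runs until the index

$$n_*:=\inf\{n\ge0:\ D_n\le\delta\}\in\{0,1,\ldots,\infty\}.$$

**Theorem 2.1** *For every fixed $n<n_*$, one has $\|\mathbf z_n-\mathbf x\|\to\|V_n\|>0$ in probability. If $n_*$ is finite, then $\|\mathbf z_{n_*}-\mathbf x\|\to0$ in probability. If moreover $D_{n_*}<\delta$, then $\mathbf z_{n_*}=\mathbf x$ with high probability.*

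The theorem does not decide exact recovery on the boundary $D_{n_*}=\delta$, and it does not cover numbers of iterations that grow with $N$. For $n=0$, formula (2) is the Donoho–Tanner curve

$$D_0=\min_{\theta\ge0}\big[\rho(1+\theta^2)+(1-\rho)\,\mathbb E(|G_0|-\theta)_+^2\big].\tag{3}$$

The first reweighting always moves this curve, even when the nonzero entries of $\mathbf x$ are all $\pm1$.

**Corollary 2.1** *For every law of $X$ as above, every $0\le q<1$, and every $\epsilon_0>0$, there is $\delta_1<D_0$ such that the ℓ_q-method gives $\mathbf z_1=\mathbf x$ with high probability whenever $\delta_1<\delta\le D_0$.*

With more iterations, the gain can be unbounded. Suppose, as in the experiments of [11], that the nonzero entries are standard Gaussian. Let $\rho_q(\delta)$ be the supremum of those $\rho$ for which some constant sequence $(\epsilon_n)$ and some $n$ give $\mathbf z_n=\mathbf x$ with high probability. We consider the limit $\delta\to1$, which corresponds to correcting a proportion $\rho$ of errors with a real code of small rate $1-\delta$. It was studied for (P_q) with worst-case amplitudes in [20]. By (3), the problem (P₁) requires there $1-\rho\sim\sqrt{\pi(1-\delta)/2}$.

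**Theorem 2.2** *Let $0\le q<1$ and $\alpha:=\min\{1-q/2,\,3/4\}$. There are constants $c,C>0$ such that, for $\delta$ close enough to one,*

$$c\,(1-\delta)^{\alpha}\ \le\ 1-\rho_q(\delta)\ \le\ C\,(1-\delta)^{\alpha}\log^2\frac1{1-\delta}.$$

*Moreover, if $1-\rho\le c\,(1-\delta)^{3/4}$, then $n_*=\infty$ for every admissible sequence $(\phi_n)$.*

This saturation agrees with the numerical study [21], which found little change below $q=1/2$, and with the observation in [11] that $q=0$ is not clearly the best choice.

## 3 Limit law of the iterates

Let $\operatorname{soft}(t;b):=\operatorname{sgn}(t)(|t|-b)_+$, and let $\mathcal F_n$ be generated by $X,G_0,\ldots,G_{n-1}$. For a weight $W$, we denote the objective and its directional derivative at zero by

$$\Lambda_W(V):=\mathbb E\big[W|X+V|\big],\qquad J_W(V):=\mathbb E\big[W\big(\operatorname{sgn}(X)V+\mathbf 1_{X=0}|V|\big)\big].$$

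The subscript is omitted when $W=W_n$. The quantities $\Lambda_{\mathbf w}(\mathbf v)$ and $J_{\mathbf w}(\mathbf v)$ are defined likewise on $\mathbb R^N$. We first check that the recursion is well posed.

**Lemma 3.1** *Let $n\le n_*$ be finite.*

(a) *The problem (L_n) has a unique solution $V_n$, and every minimizing sequence converges to it in $L^2$.*

(b) *If $D_n>\delta$, then $\tau_n:=\|V_n^\perp\|/\sqrt\delta$ is positive, and there are $\theta_n>0$ and $R_n\in\mathcal V_n+\mathcal P_n$ such that*

$$Z_n=\operatorname{soft}(X+\tau_nG_n+R_n;\,\theta_nW_n),\qquad\mathbb P(Z_n\ne0)=\delta,\qquad\langle E_n,G_k\rangle=\sqrt\delta\,\mathbf 1_{k=n}.\tag{4}$$

(c) *If $D_n\le\delta$, then $V_n=0$. If $D_n<\delta$, then $J(V)\ge c\|V\|$ on $K_n$ for some $c>0$.*

**Proof.** We argue by induction on $n$. The induction also provides, for each $k<n$, a variable $Q_k$ and a number $\mu_k>0$ with

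$$Q_k\in W_k\,\partial|Z_k|,\qquad Q_k-\mu_kP_k\in\mathcal P_k.\tag{5}$$

We record three consequences of the induction hypothesis.

(i) The spaces $\mathcal V_n$ and $\mathcal P_n$ are orthogonal, and $\langle P_j,P_k\rangle=(1-\delta)\mathbf 1_{j=k}$. This follows from (4).

(ii) If $V\in\mathcal V_n$ is nonzero, then $\mathbb P(V\ne0)\ge\delta$ and $\mathbb P(X+V\ne0)\ge\delta$. Indeed, let $V_k$ be the last term present in $V$. Given $\mathcal F_k$, the variable $V$ is strictly monotone in $G_k$ on $\{Z_k\ne0\}$.

(iii) If $P\in\mathcal P_n$ satisfies $|P|\le W_n$, then $P=0$. Indeed, write $P=bQ_{n-1}+P'$ with $P'\in\mathcal P_{n-1}$. Given $\mathcal F_{n-1}$, let $G_{n-1}\to\pm\infty$. Then $W_n\to0$, so $P'\pm bW_{n-1}=0$ for both signs.

*Existence.* For $V\in K_n$ and $M>0$, we have

$$\sqrt\delta\,\|V^\perp\|\le\langle V,G_n\rangle\le M\,\mathbb E[W_n|V|]+\|G_n\mathbf 1_{|G_n|>MW_n}\|\,\|V\|.$$

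Equivalence of norms on $\mathcal V_n$ gives $\|V-V^\perp\|\le C(\mathbb E[W_n|V|]+\|V^\perp\|)$. Taking $M$ large, we obtain $\|V\|\le C'\,\mathbb E[W_n|V|]$ on $K_n$. Minimizing sequences are thus bounded, and a minimizer exists by weak compactness.

*Form of a minimizer.* Let $V$ be a minimizer and $Z:=X+V$. The point $G_n$ is strictly feasible, so there are multipliers $\mu\ge0$ and $P\in\mathcal P_n$ such that

$$Q:=\mu(G_n-\sqrt\delta\,U)+P\ \in\ W_n\,\partial|Z|.\tag{6}$$

Here $U\perp\mathcal V_n$ and $\|U\|\le1$, with $U=V^\perp/\|V^\perp\|$ if $V^\perp\ne0$. If $\mu=0$, then (iii) gives $Q=0$, hence $V=-X$. This is impossible: $-X\notin K_0$, and for $n\ge1$ we have $\langle X,Q_0\rangle=\mathbb E|Z_0|>0$. Therefore $\mu>0$ and

$$\langle V,G_n\rangle=\sqrt\delta\,\|V^\perp\|.\tag{7}$$

Suppose that $V\in\mathcal V_n\setminus\{0\}$. The event $\Omega:=\{Z\ne0\}$ belongs to $\mathcal F_n$. On it, $\sqrt\delta\,U$ equals $G_n$ plus an $\mathcal F_n$-measurable variable. Hence

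$$\delta\ge\delta\|U\|^2\ge\mathbb P(\Omega)+\delta\|U\mathbf 1_{\Omega^c}\|^2.$$

By (ii), $\mathbb P(\Omega)=\delta<1$ and $U=0$ off $\Omega$. Then $Q=\mu G_n+P$ is unbounded off $\Omega$, a contradiction.

Thus either $V=0$ or $V^\perp\ne0$. In the second case, put $\tau:=\|V^\perp\|/\sqrt\delta$ and $\theta:=\tau/\mu$. Then (6) reads

$$Z+\theta Q=X+\tau G_n+(V-V^\perp)+\theta P,$$

which is the first formula in (4). Gaussian integration by parts gives $\langle V,G_n\rangle=\tau\,\mathbb P(Z\ne0)$, so (7) yields the second. The third follows from (7) for $k=n$, from $V\perp\mathcal P_n$ and (i) for $k<n$, and from independence for $k>n$. Moreover, (6) gives (5).

*Uniqueness.* Let $V\ne0$ and $V'$ be minimizers, with $Z':=X+V'$. Using the variable $Q$ attached to $V$, we get

$$\Lambda(V')\ge\langle Q,Z'\rangle=\langle Q,X\rangle+\mu\big(\langle G_n,V'\rangle-\sqrt\delta\,\langle U,V'^\perp\rangle\big)\ge\langle Q,X\rangle=\Lambda(V).$$

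Equality forces $V'^\perp=tV^\perp$ for some $t\ge0$, and $Z'=0$ on $\{|Q|<W_n\}$. So $Z'-tZ$ is $\mathcal F_n$-measurable and vanishes on this event, whose conditional probability given $\mathcal F_n$ is positive. Hence $Z'=tZ$, and equality of the objectives gives $t=1$.

A minimizing sequence $(V^j)$ now converges weakly to $V_n$. By (7), $\limsup\|V^{j\perp}\|\le\|V_n^\perp\|$, so the convergence is strong.

*Role of $D_n$.* If $V_n=0$, dividing (6) by $\mu$ shows that $D_n\le\delta$. Next, take any $(\theta,Q,P)$ allowed in (2). The variable $H:=G_n-Q+P$ is orthogonal to $\mathcal V_n$, so

$$\theta J(V)\ge\langle Q,V\rangle=\langle G_n,V\rangle-\langle H,V^\perp\rangle\ge(\sqrt\delta-\|H\|)\,\|V^\perp\|,\qquad V\in K_n.\tag{8}$$

If $V_n\ne0$, then $J(V_n)<0$ by uniqueness and convexity, and (8) gives $\|H\|\ge\sqrt\delta+c\theta$ with $c>0$. We also have $\|H\|\ge\langle H,G_n\rangle\ge1-\theta\|W_n\|$. Together, these imply $D_n>\delta$.

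Finally, let $D_n<\delta$ and choose $\|H\|^2<\delta$, which forces $\theta>0$. By (8), $J(V)\ge c\|V^\perp\|$ on $K_n$. Suppose that $J(V)=0$ for some nonzero $V\in\mathcal V_n$. Equality in (8) makes $Q$ agree with an $\mathcal F_n$-measurable variable on $\{V\ne0\}$. Then $\|H\|^2\ge\delta$ by (ii), a contradiction. So $J$ is positive on the unit sphere of $\mathcal V_n$. As $J$ is Lipschitz, we get $J(V)\ge c\|V-V^\perp\|-C\|V^\perp\|$. The two lower bounds together prove (c). ■

We shall use a simple repair of the constraints:

$$\text{if $V$ violates each constraint of $K_n$ by at most $\xi$, then }\operatorname{dist}(V,K_n)\le C\xi.\tag{9}$$

To see this, subtract from $V$ its projection onto $\mathcal P_n$ and add $\lambda G_n$. The addition raises $\langle V,G_n\rangle-\sqrt\delta\|V^\perp\|$ by at least $(1-\sqrt\delta)\lambda$. By (i), the constant $C$ is locally uniform in $\delta$.

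**Lemma 3.2** *The set of $\delta$ for which $n\le n_*$ is open, and $\delta\mapsto V_n\in L^2$ is continuous on it.*

**Proof.** Let $\delta_j$ tend to a point $\delta$ of this set. By induction, the corresponding $V_k^j$ converge to $V_k\ne0$ for $k<n$. So the recursion reaches step $n$ for large $j$, and $E_k^j$, $P_k^j$, $W_n^j$ converge. By (9), there are $\widetilde V^j\in K_n^j$ tending to $V_n$. On the segment from $\widetilde V^j$ to $V_n^j$, take the point at distance $\min\{1,\|V_n^j-\widetilde V^j\|\}$ from $\widetilde V^j$. These points are bounded, lie within $o(1)$ of $K_n$, and have objective at most $\Lambda(V_n)+o(1)$. They tend to $V_n$ by Lemma 3.1(a), and therefore so does $V_n^j$. ■

We can now state the main result, which contains Theorem 2.1.

**Theorem 3.1** *Let $n\le n_*$ be finite. The empirical law of $(x_i,z_{0,i},\ldots,z_{n,i})$, $1\le i\le N$, converges in probability to the law of $(X,Z_0,\ldots,Z_n)$ in the quadratic Wasserstein distance. If $D_n<\delta$, then $\mathbf z_n=\mathbf x$ with high probability.*

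**Proof.** We construct auxiliary vectors with the announced law, use them to describe the null-space of $A$, and deduce that the iterates are close to them.

**Step 1: Construction of approximate null vectors.**

Let $l:=\min\{n+1,n_*\}$. By (4), there is a Lipschitz map $F$ such that $(E_0,\ldots,E_{l-1})=F(X,G_0,\ldots,G_{l-1})$, where $F_k$ involves only $X,G_0,\ldots,G_k$. It satisfies

$$\mathbb E[F_jF_k]=\mathbf 1_{j=k},\qquad\mathbb E[\partial_jF_k]=\sqrt\delta\,\mathbf 1_{j=k},\qquad\partial_kF_k=\mathbf 1_{Z_k\ne0}/\sqrt\delta.\tag{10}$$

Let $\mathbf g^0$ be an independent $N\times l$ standard Gaussian matrix, and let $\mathbf r^{-1}:=0$. Applying $F$ row by row, define

$$\mathbf e^t:=F(\mathbf x,\mathbf g^t),\qquad\mathbf r^t:=A\mathbf e^t+\mathbf r^{t-1},\qquad\mathbf g^{t+1}:=\sqrt\delta\,(\mathbf e^t-A^\top\mathbf r^t).\tag{11}$$

In the variable $-\mathbf g^t/\sqrt\delta$, this is approximate message passing with a Lipschitz nonlinearity, whose Onsager matrix is $-I$ by (10). We use the state evolution theorem of [2], in its matrix-valued form [14, 12]. For (11), it states the following.

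*For fixed $T$, the empirical law of the rows of $(\mathbf x,\operatorname{sgn}\mathbf x,\mathbf g^0,\ldots,\mathbf g^T)$ converges in probability, in the quadratic Wasserstein distance, to that of $(X,\operatorname{sgn}X,G^0,\ldots,G^T)$. The $G^t$ are jointly Gaussian, centered, and independent of $X$, and $G^0$ is independent of the others. With $E^t:=F(X,G^t)$,*

$$\mathbb E[G_j^{t+1}G_k^{u+1}]=\mathbb E[E_j^tE_k^u]=\lim_{N\to\infty}N^{-1}\,\mathbf r_j^t\cdot\mathbf r_k^u,\tag{12}$$

*the limit being in probability.*

By (10) and (12), every $G^t$ is standard Gaussian. Moreover, the variables $E_k^t$ are linearly independent. Indeed, suppose that $(G^0,\ldots,G^t)$ is nondegenerate. A relation $\sum_{u\le t}a_u\cdot E^u=0$ forces each $a_u\cdot F(X,\cdot)$ to be constant, so $a_u=0$ by (10). Then (12) shows that $(G^0,\ldots,G^{t+1})$ is nondegenerate.

We claim that $c_k^t:=\mathbb E[G_k^tG_k^{t+1}]$ tends to one as $t\to\infty$. Assume this for the indices below $k$. Then (12) and the Hermite expansion of $F_k$ in its last variable give

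$$c_k^{t+1}=\psi(c_k^t)+o(1),\qquad\psi(c)=\sum_{j\ge0}a_jc^j,\quad a_j\ge0.$$

By (10), $\sum a_j=1$ and $\sum ja_j=\mathbb E(\partial_kF_k)^2=1$. Since $F_k$ is not affine in that variable, some $a_j$ with $j\ge2$ is positive. Consequently,

$$\psi(c)>\sum_j a_j\big(1+j(c-1)\big)=c,\qquad-1\le c<1.$$

The difference $\psi(c)-c$ is bounded below by a positive number on each interval $[-1,1-\xi]$, and the claim follows. By (12), it means that $\|E_k^T-E_k^{T-1}\|\to0$.

For $k\le n$, set

$$\mathbf z_k^T:=\mathbf x+\sum_{j<l}\langle V_k,E_j\rangle\,\mathbf e_j^T.$$

For each $T$, these vectors have the announced joint limit law. We have $A\mathbf e^T=\mathbf r^T-\mathbf r^{T-1}$, and the smallest singular value of $A$ tends to $\delta^{-1/2}-1>0$. Hence, given $\xi>0$, for all large $T$,

$$\operatorname{dist}(\mathbf z_k^T-\mathbf x,\ker A)\le\xi\qquad\text{with high probability}.\tag{13}$$

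**Step 2: Comparison of the null-space with the cone.**

In this step we keep only the first $n$ columns in (11), which evolve on their own. Let $W=\omega(X,G_0,\ldots,G_{n-1})$ with $\omega$ bounded and Lipschitz, and let $\mathbf w^T:=\omega(\mathbf x,\mathbf g^T)$. Let $\Psi$ stand for $\Lambda$ or $J$, and fix $R,\xi>0$. We show that, for all large $T$, with high probability, every $\mathbf v\in\ker A$ with $\|\mathbf v\|\le R$ admits some $V\in K_n$ such that

$$\big|\,\|\mathbf v\|-\|V\|\,\big|+\big|\Psi_{\mathbf w^T}(\mathbf v)-\Psi_W(V)\big|<\xi.\tag{14}$$

Condition on $\mathbf x$, $\mathbf g^0$, and the products $A\mathbf e^t$, $A^\top\mathbf r^t$ for $t<T$. Each product is a linear observation of $A$ chosen from the previous ones. So the compression $\widetilde A$ of $\sqrt m\,A$ to the orthogonal complements of the columns of the $\mathbf e^t$ and of the $\mathbf r^t$ is conditionally standard Gaussian.

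Let $\mathbf v^\circ$ be the component of $\mathbf v$ orthogonal to the columns of these $\mathbf e^t$. By (11), every $\mathbf v\in\ker A$ satisfies $\widetilde A\mathbf v^\circ=0$ and

$$\langle\mathbf v,\ \mathbf g_k^{t+1}-\sqrt\delta\,\mathbf e_k^t\rangle=0,\qquad t<T,\ k<n.\tag{15}$$

Let $\mathcal C$ be the compact set of vectors of norm at most $R$ that satisfy (15) but admit no $V$ as in (14). It is fixed by the conditioning. Gordon's inequality [13], in the form given in [19], states that

$$\mathbb P\Big(\min_{\mathbf v\in\mathcal C}|\widetilde A\mathbf v^\circ|<1\Big)\le2\,\mathbb P\Big(\min_{\mathbf v\in\mathcal C}\big(|\mathbf h|\,|\mathbf v^\circ|-\mathbf g'\cdot\mathbf v^\circ\big)\le1\Big),$$

where $\mathbf g'$ and $\mathbf h$ are independent standard Gaussian vectors of dimensions $N$ and $m-O(1)$. The projection of $\mathbf g'$ onto the columns of the $\mathbf e^t$ has $\|\cdot\|$-norm $o(1)$ in probability. It is therefore enough to exclude, with high probability, any $\mathbf v\in\mathcal C$ such that

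$$\langle\mathbf v,\mathbf g'\rangle\ge\sqrt\delta\,\|\mathbf v^\circ\|-o(1).\tag{16}$$

Take such a $\mathbf v$. Couple a uniformly chosen row $i$ of $(\mathbf x,\operatorname{sgn}\mathbf x,\mathbf g^0,\ldots,\mathbf g^T,\mathbf g')$ optimally with its limit, in which $G'$ is an independent Gaussian variable. Put $V:=v_i$. Norms, inner products, and the value of $\Psi$ are preserved up to $o(1)$, uniformly in $\mathbf v$. The same is true of the distance to the span $\mathcal E$ of the $E_k^t$, $t<T$, because their Gram matrix is invertible.

By (12), the map $E_k^t\mapsto G_k^{t+1}$ extends to a linear isometry $\iota$ on $\mathcal E$. Decompose $V=U_0+U_1+V^\circ$ orthogonally, with $U_0\in\operatorname{span}_kE_k^{T-1}$, $U_1\in\mathcal E\ominus\operatorname{span}_kE_k^{T-1}$, and $V^\circ\perp\mathcal E$. Define

$$G^*:=\frac{\iota U_1+\|V^\circ\|\,G'}{\|U_1+V^\circ\|},$$

or $G^*:=G'$ if the denominator vanishes. This is a standard Gaussian variable independent of $(X,G^T)$. From (15) and (16), we obtain

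$$\langle V,\ G_k^T-\sqrt\delta\,E_k^{T-1}\rangle=o(1),\qquad\langle V,G^*\rangle\ge\sqrt\delta\,\|V-U_0\|-o(1).$$

Thus the whole history has been absorbed into the single variable $G^*$.

Now $(X,G^T,G^*)$ has the law of $(X,G_0,\ldots,G_n)$. Its joint law with $V$ can be realized on the original probability space, using $G_{n+1}$ as extra randomness. Replacing $E^{T-1}$ by $E^T$, we see that $V$ violates the constraints of $K_n$ by at most $CR\max_k\|E_k^T-E_k^{T-1}\|+o(1)$. For large $T$, (9) then provides an element of $K_n$ satisfying (14). This contradicts $\mathbf v\in\mathcal C$.

**Step 3: Error estimates.**

We prove by induction on $n$ that, for every $\xi>0$ and all large $T$, one has $\|\mathbf z_n-\mathbf z_n^T\|\le\xi$ with high probability. This gives the limit law.

Let $\mathbf w:=\phi_n(\mathbf z_{n-1})$ and $\mathbf w^T:=\phi_n(\mathbf z_{n-1}^T)$, both being equal to one if $n=0$. By the induction hypothesis, $\|\mathbf w-\mathbf w^T\|$ is as small as we wish. By the Cauchy–Schwarz inequality, Step 2 therefore holds with $W=W_n$ and with $\mathbf w$ in place of $\mathbf w^T$.

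Fix $0<\xi<1$ and put $r:=\|V_n\|$. By Lemma 3.1(a), there is $0<\eta<\xi$ such that every $V\in K_n$ with $\Lambda(V)\le\Lambda(V_n)+2\eta$ has norm within $\xi$ of $r$. Consider the convex set

$$\mathcal S:=\{\mathbf v\in\ker A:\ \Lambda_{\mathbf w}(\mathbf v)\le\Lambda(V_n)+\eta\}.$$

For large $T$, the following statements hold with high probability. By (13), $\mathcal S$ contains a point within $\xi$ of $\mathbf z_n^T-\mathbf x$, of norm at most $r+2$. Being nonempty, $\mathcal S$ also contains $\mathbf z_n-\mathbf x$. By Step 2, every point of $\mathcal S$ of norm at most $r+3$ has norm within $2\xi$ of $r$. As $\mathcal S$ is connected, this is true of all its points. The parallelogram law, applied to two points of $\mathcal S$ and their midpoint, gives

$$(\operatorname{diam}\mathcal S)^2\le4(r+2\xi)^2-4(r-2\xi)_+^2=O(\xi).$$

Hence $\|\mathbf z_n-\mathbf z_n^T\|=O(\sqrt\xi)$, which completes the induction.

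If $D_n<\delta$, Lemma 3.1(c) and Step 2 show that, with high probability, $J_{\mathbf w}(\mathbf v)\ge c/2$ for all $\mathbf v\in\ker A$ with $\|\mathbf v\|=1$. Since $\Lambda_{\mathbf w}(\mathbf v)\ge\Lambda_{\mathbf w}(0)+J_{\mathbf w}(\mathbf v)$ and $J_{\mathbf w}$ is positively homogeneous, $\mathbf x$ is the only solution of (1). ■

**Proof of Corollary 2.1.** Let $\theta^*>0$ attain the minimum in (3). Put $W:=\phi_1(X)$ and $\theta:=\theta^*/\phi_1(0)$. Let $Q$ be the point of $\theta W\partial|X|$ closest to $G_0$. Since $W<\phi_1(0)$ where $X\ne0$, we have $\|G_0-Q\|^2<D_0$. The calculation (8) gives $J_W(V)\ge c\|V\|$ on $K_0$, with $c>0$ independent of $\delta$ near $D_0$. By Step 2 with $n=0$, we get $J_{\phi_1(\mathbf x)}(\mathbf v)\ge(c/2)\|\mathbf v\|$ on $\ker A$ with high probability.

By Lemmas 3.1 and 3.2, $V_0\to0$ as $\delta\to D_0$. For $\delta$ close to $D_0$, Theorem 3.1 thus gives $\|\phi_1(\mathbf z_0)-\phi_1(\mathbf x)\|<c/4$ with high probability. Then $J_{\phi_1(\mathbf z_0)}$ is positive on $\ker A\setminus\{0\}$, and $\mathbf z_1=\mathbf x$. ■

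## 4 Convergence of the algorithm for δ close to one

From now on, the nonzero entries of $\mathbf x$ are standard Gaussian. We write

$$\kappa:=1-\delta,\qquad p:=1-\rho,\qquad L:=\log(1/\kappa),$$

and $G$ denotes a standard Gaussian variable. We show that each iteration lowers the error by a fixed amount until it vanishes.

**Proposition 4.1** *Let $\epsilon:=\sqrt\kappa\,L$, $w(t):=(1+|t|/\epsilon)^{q-1}$, and $\nu:=\|w(G)\|$. If $\kappa$ is small enough and $p\ge\epsilon\nu$, then, with high probability, the ℓ_q-method with constant parameter $\epsilon$ gives $\mathbf z_n=\mathbf x$ for all $n\ge6\epsilon/p$.*

**Proof.** The iterates depend on $A$ only through its null-space. We realize this space as the range of an $N\times(N-m)$ standard Gaussian matrix $B$ with rows $\mathbf b_i$, and we write $\mathbf z_n=\mathbf x+B\mathbf u_n$.

For $|\mathbf u|\le\epsilon$ and $|\mathbf a|=1$, let $S(\mathbf u,\mathbf a)$ be the right derivative of the convex function

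$$t\mapsto\frac1N\sum_{i=1}^Nw(x_i+\mathbf b_i\cdot\mathbf u)\,|x_i+t\,\mathbf b_i\cdot\mathbf a|$$

at the point $\lambda:=(|\mathbf u|-p/6)_+$. We claim that $S>0$ everywhere with high probability. This implies

$$|\mathbf u_{n+1}|\le(|\mathbf u_n|-p/6)_+\qquad\text{whenever }|\mathbf u_n|\le\epsilon.\tag{17}$$

We first bound the mean of one term. Put $g:=\mathbf b_i\cdot\mathbf a$. Given $x_i=0$, the Cauchy–Schwarz inequality shows that this mean is

$$\mathbb E\big[w(\mathbf b_i\cdot\mathbf u)|g|\big]\ge\frac{(\mathbb E|g|)^2}{\mathbb E\big[|g|(1+|\mathbf b_i\cdot\mathbf u|/\epsilon)\big]}\ge\frac13.$$

Given $x_i\ne0$, the variables $Y:=x_i+\mathbf b_i\cdot\mathbf u$ and $Y':=x_i+\lambda g$ are jointly Gaussian and positively correlated. For any linear form $\ell$ in $(x_i,\mathbf b_i)$, integration by parts gives

$$\mathbb E[\ell\,w(Y)\operatorname{sgn}Y']=\beta'\operatorname{Cov}(\ell,Y')-\beta\operatorname{Cov}(\ell,Y),$$

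where, with $f_{Y'}$ the density of $Y'$,

$$\beta':=2f_{Y'}(0)\,\mathbb E[w(Y)\mid Y'=0]\in[0,1],\qquad\beta:=-\mathbb E[w'(Y)\operatorname{sgn}Y']\ge0.$$

For $\ell=Y$, the left-hand side is nonnegative. Thus $\beta(1+|\mathbf u|^2)\le\beta'(1+\lambda\,\mathbf u\cdot\mathbf a)$, and so $\beta\le\beta'$. For $\ell=g$, we then find that the mean of the term is

$$\beta'\lambda-\beta\,\mathbf u\cdot\mathbf a\ge\beta'(\lambda-|\mathbf u|)\ge-p/6.$$

Altogether, $\mathbb ES\ge p/3-p/6=p/6$.

We now control the fluctuations. Take a $\kappa^6$-net of the pairs $(\mathbf u,\mathbf a)$, of size $e^{O(\kappa LN)}$. At each net point, modify the terms with $x_i\ne0$ and $|Y'|\le\kappa^2$ by replacing them with $-w(Y)|g|$. This changes the mean by $O(\kappa^2)$.

Since $w$ is even and nonincreasing in $|t|$, we have $\mathbb E\,w(G+t)^2\le\nu^2$ for all $t$. So the $k$-th absolute moment of each term is at most $(\nu^2+p)\mathbb E|G|^k$ for $k\ge2$. By Bernstein's inequality and a union bound, with high probability all the modified averages are within

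$$O\Big(\sqrt{\kappa L(\nu^2+p)}+\kappa L\Big)\tag{18}$$

of their means.

To leave the net, we use that $B$ has operator norm at most $3\sqrt N$ with high probability. Moving $(\mathbf u,\mathbf a)$ by $\kappa^6$ changes $B\mathbf a$ and the weight vector by $O(\kappa^6/\epsilon)$ in the norm $\|\cdot\|$. It changes $Y'$ by more than $\kappa^2$ for only $O(\kappa^8N)$ indices, whose contribution is $O(\kappa^4)$ by the Cauchy–Schwarz inequality. Hence $S$ is everywhere at least the nearest modified average minus $O(\kappa^2)$.

Since $p\ge\epsilon\nu\ge c\,\epsilon^{3/2}$, the quantity (18) is $o(p)$ as $\kappa\to0$. This proves the claim.

It remains to show that $|\mathbf u_0|\le\epsilon$. Repeat the argument with $w\equiv1$ and $\lambda=\epsilon$. The mean of the derivative is now $\sqrt{2/\pi}\,(p+\rho\epsilon/\sqrt{1+\epsilon^2})\ge\epsilon/2$, and its fluctuations are $O(\sqrt{\kappa L})=o(\epsilon)$. So $|\mathbf u_0|\le\epsilon$, and (17) concludes the proof. ■

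With $b:=\min\{1,2-2q\}$, we have $w(t)^2\le\epsilon^b\big(1+(\epsilon+|t|)^{-1}\big)$. Hence $\nu^2\le C\epsilon^bL$ and

$$\epsilon\nu\le C\kappa^{1/2+b/4}L^2=C\kappa^\alpha L^2.$$

This is the upper bound of Theorem 2.2.

## 5 Limits of reweighting

The next two propositions give the remaining assertions of Theorem 2.2. Let $\operatorname{mmse}(\gamma)$ be the least mean-square error in estimating $X$ from $\sqrt\gamma\,X+G$.

**Proposition 5.1** *If $\delta<\sup_{\gamma>0}\gamma\operatorname{mmse}(\gamma)$, then $n_*=\infty$ for every admissible sequence $(\phi_n)$. This condition holds when $p\le c\,\kappa^{3/4}$, for an absolute constant $c>0$.*

**Proof.** Suppose that $V_0,\ldots,V_n$ are nonzero, and write $E_k=\sum_{j\le k}c_{kj}V_j$ with $c_{kk}>0$. Set

$$a_k:=\sum_jc_{kj},\qquad\widetilde Z_k:=\sum_jc_{kj}Z_j=E_k+a_kX,\qquad Y_k:=G_k+\sqrt\delta\,a_kX.$$

Then $P_k=Y_k-\sqrt\delta\,\widetilde Z_k$. Because $\mu_kc_{kk}>0$, relation (5) determines $Z_k$ from $Y_k$ and the earlier $Z_j$, $P_j$. By induction, each $Z_k$ is a function of $Y_0,\ldots,Y_k$.

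Put $a:=\sum_{k\le n}a_k^2>0$ and $\gamma_n:=\delta a$. The observations $Y_0,\ldots,Y_n$ have a sufficient statistic of the form $\sqrt{\gamma_n}\,X+G$. Both $Z_n$ and $a^{-1}\sum a_k\widetilde Z_k$ are estimators based on them, and the second has mean-square error $1/a$. Therefore

$$\gamma_n\operatorname{mmse}(\gamma_n)\le\delta,\qquad\|V_n\|^2\ge\operatorname{mmse}(\gamma_n).\tag{19}$$

Choose $\gamma_*$ with $\gamma_*\operatorname{mmse}(\gamma_*)>\delta$, and run the recursion for all ratios $\delta'\in(0,\delta]$. Assume inductively that $n\le n_*$ for all of them. Let $I$ be the set of $\delta'$ for which $V_n\ne0$ and $\gamma_n<\gamma_*$.

By Lemma 3.2, $I$ is open in $(0,\delta]$. It is also closed, since (19) bounds $\|V_n\|$ below on $I$ and excludes $\gamma_n=\gamma_*$. Finally, we have $D_n\ge\rho$, and revealing whether $X=0$ shows that $\operatorname{mmse}(\gamma)\ge\rho/(1+\gamma)$. By (19), $I$ contains every $\delta'<\rho\gamma_*/(1+\gamma_*)$ in $(0,\delta]$. Thus $I=(0,\delta]$, which completes the induction.

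For the last assertion, let $f$ be the density of $X+\sigma G$. With $\gamma=\sigma^{-2}$, Brown's identity reads

$$1-\gamma\operatorname{mmse}(\gamma)=\sigma^2\int f'^2/f.$$

Write $f=f_0+f_1$ according to whether $X$ is zero or not. For $\sigma\le1$ and $p\le1/2$,

$$\int\frac{f'^2}f\le2\int\frac{f_1'^2}{f_1}+2\int\frac{f_0'^2}{f_1}\le2+\frac{Cp^2}{\sigma^3}.$$

The choice $\sigma=p^{2/3}$ gives $\gamma\operatorname{mmse}(\gamma)\ge1-C'p^{4/3}$. This exceeds $\delta$ when $p\le c\,\kappa^{3/4}$ with $c$ small. ■

**Proposition 5.2** *Let $1/2<q<1$. There is $c>0$ such that, if $\kappa$ is small and $p\le c\,\kappa^{1-q/2}$, then for every constant parameter $\epsilon>0$, with high probability no iterate of the ℓ_q-method equals $\mathbf x$.*

**Proof.** Put $w(t):=(|t|+\epsilon)^{q-1}$ and $\Phi(t):=\int_0^{|t|}w$. The sum $\sum_i\Phi(z_{n,i})$ does not increase with $n$, see [11, (19)]. By Theorem 3.1, it suffices to show that $\mathbb E\Phi(Z_0)<\mathbb E\Phi(X)$.

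Since $p=o(\sqrt\kappa)$, formula (3) gives $D_0>\delta$. So $Z_0=\operatorname{soft}(X+\tau G_0;\theta)$ with $\tau,\theta>0$. The variable $\tau P_0$ is $X+\tau G_0$ clipped to $[-\theta,\theta]$, and $\|P_0\|^2=\kappa$. Hence

$$\delta\theta^2\le\kappa\tau^2\le\theta^2,\qquad\kappa=\rho\,\mathbb P\big(|G|\le\theta/\sqrt{1+\tau^2}\big)+p\,\mathbb P(|G|\le\theta/\tau).$$

With $h:=\mathbb E|G|=\sqrt{2/\pi}$, these relations give, as $\kappa\to0$,

$$\theta\sim\kappa/h,\qquad\tau^2\sim\kappa/h^2.\tag{20}$$

Let $\bar w:=\mathbb Ew(G)$. We have $\mathbb E[w(G)|G|]\le h\bar w$, because $w$ decreases in $|t|$. We also have $\Phi(t)\le t^q\Phi(1)\le3t^q\bar w$ for $0\le t\le1$.

Given $X\ne0$, the variable $X+\tau G_0$ has the law of $\sqrt{1+\tau^2}\,G$. By concavity, the conditional mean of $\Phi(Z_0)-\Phi(X)$ is at most

$$\mathbb E\Big[w(G)\Big(\frac{\tau^2}2|G|-\theta\,\mathbf 1_{|G|>\theta}\Big)\Big]\le\bar w\Big(\frac{h\tau^2}2-\theta+3\theta^{1+q}\Big).$$

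Given $X=0$, it is at most $\Phi(\tau)\le3\tau^q\bar w$. In view of (20),

$$\mathbb E\Phi(Z_0)-\mathbb E\Phi(X)\le\bar w\,\big(-\kappa/2+6p\,\kappa^{q/2}\big)$$

for small $\kappa$. This is negative if $c<1/12$. ■

We end by comparing the algorithm with the problem it was designed to approximate.

**Remark.** For $0<q<1/2$, the ℓ_q-method recovers vectors that (P_q) does not. Let $\Pi$ be the orthogonal projector onto $\ker A$, let $\kappa\ll\sigma\ll1$, and put $f(t):=t\,\mathbf 1_{|t|\le\sigma}$. By rotation invariance, the limit law of $\Pi f(\mathbf x)$, jointly with $\mathbf x$, is that of $\kappa f(X)+\sqrt{\kappa\delta}\,\|f(X)\|\,G$. After rescaling, we obtain a solution of $A\mathbf z=\mathbf y$ with limit law

$$Z=X-\eta f(X)+\sigma G,\qquad\eta\asymp\sqrt{\kappa/\sigma}.$$

The derivative of $t\mapsto\mathbb E|t+G|^q$ is at least $c_qt$ on $[0,1]$. It follows that

$$\mathbb E|Z|^q-\mathbb E|X|^q\le\sigma^2+p\,\sigma^q-c_q'\,\sigma^q\sqrt{\kappa\sigma}.$$

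Take for $\sigma$ a small multiple of $\kappa^{1/(3-2q)}$. Then, with high probability, $\mathbf x$ does not solve (P_q) when $p\le c_q''\,\kappa^{(2-q)/(3-2q)}$. This exponent is smaller than $3/4$, so for small $\kappa$ this range overlaps the recovery range of Proposition 4.1.

## References

[1] Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014), 224–294.

[2] Bayati, M. and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory 57 (2011), 764–785.

[3] Bayati, M. and A. Montanari, The LASSO risk for Gaussian matrices, IEEE Trans. Inform. Theory 58 (2012), 1997–2017.

[4] Bolthausen, E., An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys. 325 (2014), 333–366.

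[5] Candès, E. J., M. B. Wakin, and S. P. Boyd, Enhancing sparsity by reweighted ℓ₁ minimization, J. Fourier Anal. Appl. 14 (2008), 877–905.

[6] Celentano, M., Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, Ann. Probab. 52 (2024), 923–954.

[7] Celentano, M., C. Cheng, A. Pananjady, and K. A. Verchand, State evolution beyond first-order methods I: rigorous predictions and finite-sample guarantees, preprint, 2025.

[8] Celentano, M., A. Montanari, and Y. Wu, The estimation error of general first order methods, Proc. Conference on Learning Theory, 2020.

[9] Donoho, D. L. and A. Montanari, High dimensional robust M-estimation: asymptotic variance via approximate message passing, Probab. Theory Related Fields 166 (2016), 935–969.

[10] Donoho, D. L. and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009), 1–53.

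[11] Foucart, S. and M.-J. Lai, Sparsest solutions of underdetermined linear systems via ℓ_q-minimization for 0 < q ≤ 1, Appl. Comput. Harmon. Anal. 26 (2009), 395–407.

[12] Gerbelot, C. and R. Berthier, Graph-based approximate message passing iterations, Inf. Inference 12 (2023), 2562–2628.

[13] Gordon, Y., On Milman's inequality and random subspaces which escape through a mesh in ℝⁿ, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

[14] Javanmard, A. and A. Montanari, State evolution for general approximate message passing algorithms, with applications to spatial coupling, Inf. Inference 2 (2013), 115–144.

[15] Kaushik, C., J. Romberg, and V. Muthukumar, Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks, Advances in Neural Information Processing Systems 37, 2024.

[16] Khajehnejad, M. A., W. Xu, A. S. Avestimehr, and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, IEEE Trans. Inform. Theory 61 (2015), 5116–5128.

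[17] Krzakala, F., M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, Statistical-physics-based reconstruction in compressed sensing, Phys. Rev. X 2 (2012), 021005.

[18] Morita, K., F. Ricci-Tersenghi, and M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511, 2026.

[19] Thrampoulidis, C., S. Oymak, and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, Proc. Conference on Learning Theory, 2015.

[20] Wang, M., W. Xu, and A. Tang, On the performance of sparse recovery via ℓ_p-minimization (0 ≤ p ≤ 1), IEEE Trans. Inform. Theory 57 (2011), 7255–7278.

[21] Xu, Z., H. Guo, Y. Wang, and H. Zhang, Representative of $L_{1/2}$ regularization among $L_q$ (0 < q ≤ 1) regularizations: an experimental study based on phase diagram, Acta Automatica Sinica 38 (2012), 1225–1228.

[22] Zheng, L., A. Maleki, H. Weng, X. Wang, and T. Long, Does ℓ_p-minimization outperform ℓ₁-minimization?, IEEE Trans. Inform. Theory 63 (2017), 6896–6935.
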